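# Likelihood Guarantees for Entropy-Based ELBOs of Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse coding with Laplace latents and Gaussian noise has an intractable likelihood. Its ELBO is known to equal an analytic sum of three entropies at stationary points, but this identity leaves open how far the sum lies below the log-likelihood. We answer this question for Gaussian variational distributions with full covariance. For $H$ latents, $D$ observables, and arbitrary data and dictionaries, we show: (A) at every stationary point, the log-likelihood exceeds the entropy sum by less than $0.08H$ nats; (B) this difference equals $(\frac12+\log\frac2\pi)H$ up to an error of at most $D$; and (C) maximizing the entropy sum maximizes the log-likelihood up to $\min\{0.084H,\,1.16D\}$. Statement (A) follows from an explicit bound that is exactly optimal if data may have missing entries. We also give an elementary entropy-based objective whose optimal value is within $1.16D$ of the maximal log-likelihood, however overcomplete the model is. Our main tool is the Brascamp–Lieb inequality, for which the stationarity conditions supply the exponents.

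## 1 INTRODUCTION AND RELATED WORK

Probabilistic sparse coding explains a data point $x\in\mathbb R^D$ as a noisy linear combination of $H$ generative fields (Olshausen and Field, 1996). We use the parameterization of Velychko et al. (2024):

$$
p_\Theta(z)=\prod_{h=1}^H\frac{1}{2\lambda_h}e^{-|z_h|/\lambda_h},\qquad p_\Theta(x\mid z)=\mathcal N(x\mid Wz,\sigma^2\mathbb I). \tag{1}
$$

Here $\Theta=(\lambda,W,\sigma^2)$, and the columns of $W$ have unit length. We write $\langle\cdot\rangle$ for the average over data points $x^{(1)},\dots,x^{(N)}$ and usually drop the index $n$. The goal of learning is a high log-likelihood $\mathcal L^{\rm LL}(\Theta)=\langle\log p_\Theta(x)\rangle$. In practice one maximizes the evidence lower bound (ELBO)

$$
\mathcal L^{\rm EL}(\Phi,\Theta)=\mathcal L^{\rm LL}(\Theta)-\big\langle D_{\rm KL}\big(q\,\Vert\,p_\Theta(\cdot\mid x)\big)\big\rangle .
$$

Throughout, $q^{(n)}=\mathcal N(\mu^{(n)},\Sigma^{(n)})$, and $\Phi$ collects all means and all positive definite covariances.

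Velychko et al. (2024) proved that the maximum of the ELBO over $\lambda$ and $\sigma^2$ is the entropy sum

$$
\mathcal L^{\mathcal H}(\Phi,W)=\langle\mathcal H[q]\rangle-\sum_h\log(2e\lambda_h^{\rm opt})-\frac D2\log(2\pi e\sigma^2_{\rm opt}), \tag{2}
$$

where $\lambda_h^{\rm opt}=\langle\mathbb E_q|z_h|\rangle$ and $\sigma^2_{\rm opt}=\frac1D\langle\mathbb E_q\|x-Wz\|^2\rangle$ have analytic expressions. They also proved that $\mathcal L^{\mathcal H}$ and $\mathcal L^{\rm EL}$ have the same stationary points, with equal values. Entropy identities are also known for Gaussian variational autoencoders (Damm et al., 2023) and for broad classes of exponential family models (Lücke and Warnken, 2022; Warnken et al., 2025).

These results relate entropy sums to the *lower bound*. They describe the likelihood only when $q$ is the exact posterior, as in probabilistic PCA or under the idealized conditions of Lücke and Henniges (2012). The posteriors of (1) are never Gaussian, and their entropy is intractable.

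Work on Gaussian approximations does not close this gap. Challis and Barber (2013) establish concavity of the Gaussian bound and compare it with other lower bounds. Katsevich and Rigollet (2024) prove accuracy for smooth posteriors in a large-sample regime, whereas each posterior of (1) is non-smooth and rests on one data point. Upper bounds on partition functions have been derived from Hölder's inequality (Liu and Ihler, 2011; Bouchard and Lakshminarayanan, 2015) and for submodular penalties (Takeuchi et al., 2019). We know of no earlier bound on $\mathcal L^{\rm LL}-\mathcal L^{\mathcal H}$ that is uniform in data, dictionary and noise level.

For arbitrary scales, the gap of the best Gaussian ELBO is in fact unbounded, even if $H=D=1$ (Section 4). We show that stationarity in $\lambda$, the condition that produces the prior entropy in (2), also makes the gap uniformly small.

## 2 LOG-LIKELIHOOD AND ENTROPY SUMS

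We first rescale the model and bound the gap for a single data point. We then average over the data.

### 2.1 Rescaling and Stationarity Conditions

Let $\varphi$ be the standard normal density. We use the constants

$$
k=\sqrt{2/\pi},\qquad c_0=\tfrac12+\log\tfrac2\pi=0.0484\ldots,\qquad \kappa=\tfrac2\pi-\tfrac12=0.1366\ldots
$$

and the functions

$$
b(a)=\operatorname{erf}(a/\sqrt2),\qquad M(a)=2\varphi(a)+a\,b(a),
$$

$$
m(a)=\frac{M(a)}{2\varphi(a)},\qquad G(a)=c_0-\frac{a^2}{2}-\log\big(1-b(a)^2\big).
$$

The function $M$ is the softened magnitude of Velychko et al. (2024). It satisfies $M(a)=\mathbb E|a+\xi|$ for standard normal $\xi$, and $M'=b$. The following facts are proved in Appendix C.

**Lemma 1 (Scalar inequalities).**

1. $m$ maps $[0,\infty)$ increasingly onto $[1,\infty)$, and $G=g\circ m$ for an increasing, concave, unbounded function $g$ with $g(v)\le c_0+\kappa(v-1)$.
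2. $G(a)/m(a)\to0$ as $a\to\infty$, and $c_*:=\max_aG(a)/m(a)<0.08$.
3. $\sqrt{a^2+k^2(1+\delta)}\le M(a)+\delta\varphi(a)+\frac13a\,b(a)$ for $\delta\in[0,1]$.
4. $M(a)-M(a/t)\ge\frac12(1-t^{-2})\,a\,b(a)$ for $t\ge1$.

Numerically, $c_*\approx0.074$. No proof uses this value.

Fix $\Theta$ and one data point. With $\Lambda=\operatorname{diag}(\lambda)$, put

$$
y=x/\sigma,\quad B=W\Lambda/\sigma,\quad A=B^{\mathsf T}B,\quad \nu=\Lambda^{-1}\mu,\quad T=\Lambda^{-1}\Sigma\Lambda^{-1},
$$

and let $\tau_h=\sqrt{T_{hh}}$, $a_h=\nu_h/\tau_h$ and $\beta=B^{\mathsf T}(y-B\nu)$. Up to the common summand $-H\log2-\frac D2\log(2\pi\sigma^2)$, the log-likelihood and the ELBO of this data point are

$$
\log Z=\log\int e^{-\frac12\|y-Bz\|^2-\|z\|_1}\,dz,
$$

$$
F(\nu,T)=-\tfrac12\|y-B\nu\|^2-\tfrac12\operatorname{tr}(AT)-\sum_h\tau_hM(a_h)+\tfrac12\log\det(2\pi eT). \tag{3}
$$

The partial derivatives of $\tau M(\nu/\tau)$ in $\nu$ and $\tau$ are $b(a)$ and $2\varphi(a)$. Hence $(\nu,T)$ is stationary for $F$ if and only if

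$$
\beta_h=b(a_h)\ \text{ for all }h,\qquad T^{-1}=A+S,\qquad S:=\operatorname{diag}\big(2\varphi(a_h)/\tau_h\big). \tag{4}
$$

At such a point, define $\alpha_h=S_{hh}\tau_h^2=2\varphi(a_h)\tau_h$. Since $T\preceq S^{-1}$, we have $0<\alpha_h\le1$. Since $T^{1/2}AT^{1/2}\preceq\mathbb I$, we also have

$$
\operatorname{tr}(AT)=H-\sum_h\alpha_h\le\operatorname{rank}B . \tag{5}
$$

The definitions of $M$ and $m$ give

$$
\tau_hM(a_h)=\alpha_hm(a_h)=\alpha_h+\beta_h\nu_h . \tag{6}
$$

### 2.2 Bounds for a Single Data Point

We use the geometric Brascamp–Lieb inequality (Brascamp and Lieb, 1976; Ball, 1989). If unit vectors $u_i\in\mathbb R^H$ and weights $\omega_i>0$ satisfy $\sum_i\omega_iu_iu_i^{\mathsf T}=\mathbb I$, then all integrable $f_i\ge0$ satisfy

$$
\int_{\mathbb R^H}\prod_if_i(u_i^{\mathsf T}\xi)^{\omega_i}\,d\xi\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{\omega_i}. \tag{7}
$$

Ball (1991) obtained such weights from the optimality conditions of an extremal ellipsoid. We apply his idea to the conditions (4).

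**Lemma 2 (Upper bound).** If (4) holds, then $\log Z-F(\nu,T)\le\sum_h\alpha_hG(a_h)$.

*Proof.* Expanding $\|y-Bz\|^2$ around $\nu$ and using (6) gives

$$
\log Z-F=\log J+\tfrac12\operatorname{tr}(AT)+\sum_h\alpha_h-\tfrac12\log\det(2\pi eT), \tag{8}
$$

where

$$
J=\int e^{-\frac12(z-\nu)^{\mathsf T}A(z-\nu)}\prod_he^{\beta_hz_h-|z_h|}\,dz .
$$

Substitute $z=\nu+T^{1/2}\xi$. Then $z_h=\nu_h+\tau_hu_h^{\mathsf T}\xi$ with unit vectors $u_h=T^{1/2}e_h/\tau_h$. Write $T^{1/2}AT^{1/2}=\sum_j\gamma_jv_jv_j^{\mathsf T}$ with orthonormal $v_j$ and $\gamma_j>0$. Multiplying $T^{-1}=A+S$ by $T^{1/2}$ on both sides yields

$$
\sum_j\gamma_jv_jv_j^{\mathsf T}+\sum_h\alpha_hu_hu_h^{\mathsf T}=\mathbb I .
$$

We apply (7) with the function $e^{-s^2/2}$ for each $v_j$. For $u_h$ we take

$$
f_h(s)=\exp\Big(\frac{\beta_h(\nu_h+\tau_hs)-|\nu_h+\tau_hs|}{\alpha_h}\Big).
$$

Because $|\beta_h|=|b(a_h)|<1$,

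$$
\int f_h=\frac{2\alpha_h}{\tau_h(1-\beta_h^2)}=\frac{4\varphi(a_h)}{1-b(a_h)^2}.
$$

With $\sum_j\gamma_j=\operatorname{tr}(AT)$ we obtain

$$
\log J\le\tfrac12\log\det T+\tfrac12\operatorname{tr}(AT)\log(2\pi)+\sum_h\alpha_h\log\frac{4\varphi(a_h)}{1-b(a_h)^2}.
$$

Inserting this into (8) and using (5) gives

$$
\log Z-F\le\sum_h\alpha_h\Big(1-\tfrac12\log(2\pi e)+\log\frac{4\varphi(a_h)}{1-b(a_h)^2}\Big)=\sum_h\alpha_hG(a_h).\qquad\square
$$

For the opposite direction we use affine images of independent Laplace variables. Variational families of this type were proposed by Challis and Barber (2012). For an invertible matrix $L$, define

$$
r_h(\nu,L)=\sqrt{\nu_h^2+2(LL^{\mathsf T})_{hh}-L_{hh}^2},
$$

$$
\tilde F(\nu,L)=-\tfrac12\|y-B\nu\|^2-\operatorname{tr}(ALL^{\mathsf T})-\sum_hr_h(\nu,L)+\log|\det(2eL)| .
$$

**Lemma 3 (Lower bound).** For all $\nu$ and invertible $L$, we have $\tilde F(\nu,L)\le\log Z$. If (4) holds, then some invertible $L$ satisfies

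$$
\tilde F(\nu,L)\ge F(\nu,T)+c_0H-\tfrac2\pi\operatorname{tr}(AT)-\tfrac13\beta^{\mathsf T}\nu .
$$

*Proof.* Let $z=\nu+L\eta$, where the $\eta_h$ are independent with density $\frac12e^{-|s|}$. Then $z$ has covariance $2LL^{\mathsf T}$ and entropy $\log|\det(2eL)|$. For $\ell>0$,

$$
\mathbb E|u+\ell\eta_h|=|u|+\ell e^{-|u|/\ell}\le\sqrt{u^2+\ell^2}.
$$

After squaring, this inequality reads $v\le\sinh v$ with $v=|u|/\ell$. The bound on the expectation extends to $\ell\le0$ by symmetry and continuity. Conditioning on $(\eta_j)_{j\ne h}$ and applying Jensen's inequality gives $\mathbb E|z_h|\le r_h(\nu,L)$. So $\tilde F$ is at most the ELBO of the law of $z$, which is at most $\log Z$.

Now assume (4). The matrix $P=S^{1/2}TS^{1/2}$ has diagonal entries $\alpha_h$ and satisfies $0\prec P\preceq\mathbb I$, so $P^{1/2}\succeq P$. Choose $L=kS^{-1/2}P^{1/2}$. Then

$$
LL^{\mathsf T}=k^2T,\qquad L_{hh}\ge kS_{hh}^{-1/2}\alpha_h=k\tau_h\sqrt{\alpha_h}.
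$$

Lemma 1(3) with $\delta=1-\alpha_h$ gives

$$
r_h\le\tau_h\sqrt{a_h^2+k^2(2-\alpha_h)}\le\tau_hM(a_h)+\tfrac12\alpha_h(1-\alpha_h)+\tfrac13\beta_h\nu_h .
$$

We compare $\tilde F$ with $F$ term by term. The entropy increases by exactly $c_0H$. The trace term decreases by $\kappa\operatorname{tr}(AT)$. By (5), the prior term decreases by at most $\frac12\operatorname{tr}(AT)+\frac13\beta^{\mathsf T}\nu$. The claim follows since $\kappa+\frac12=\frac2\pi$. $\square$

### 2.3 The Log-Likelihood at Stationary Points

Define the *effective dimension*

$$
d=\sigma^{-2}\big\langle\operatorname{tr}(W^{\mathsf T}W\Sigma)\big\rangle=\langle\operatorname{tr}(AT)\rangle .
$$

Define a function $\Psi$ on $[0,1]$ by $\Psi(1)=0$ and

$$
\Psi\Big(1-\frac1{m(a)}\Big)=\frac{G(a)}{m(a)}\qquad(a\ge0).
$$

Equivalently, $\Psi(\delta)=(1-\delta)\,g\big(\frac1{1-\delta}\big)$ for $\delta<1$. By Lemma 1, $\Psi$ is continuous, $\max\Psi=c_*$, and $\Psi(\delta)\le c_0+(\kappa-c_0)\delta$.

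**Theorem 1 (The log-likelihood is nearly a sum of entropies).** Consider the model (1) with arbitrary data and an arbitrary dictionary $W$. Suppose that the ELBO is stationary in $\Phi$, $\lambda$ and $\sigma^2$. Then $d\le\min\{D,H\}$, and

$$
\mathcal L^{\rm LL}(\Theta)=\langle\mathcal H[q]\rangle-\mathcal H[p_\Theta(z)]-\mathcal H[p_\Theta(x\mid z)]+\Delta,
$$

where

$$
\max\{0,\;c_0H-d\}\le\Delta\le H\,\Psi(d/H). \tag{9}
$$

In particular,

$$
0\le\Delta\le c_*H<0.08H\qquad\text{and}\qquad -D\le\Delta-c_0H\le0.09D .
$$

*Proof.* Stationarity in $\lambda$ and $\sigma^2$ means $\lambda=\lambda^{\rm opt}$ and $\sigma^2=\sigma^2_{\rm opt}$. The ELBO therefore equals the entropy sum (2), and $\Delta=\langle\log Z-F\rangle\ge0$. The bound on $d$ follows from (5).

In rescaled units, $\lambda_h=\lambda_h^{\rm opt}$ reads $\langle\tau_hM(a_h)\rangle=1$. Together with (5) and (6), this gives

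$$
\Big\langle\sum_h\alpha_h\Big\rangle=H-d,\qquad\Big\langle\sum_h\alpha_hm(a_h)\Big\rangle=H,\qquad\langle\beta^{\mathsf T}\nu\rangle=d .
$$

We apply Lemma 2, and then Jensen's inequality to the concave function $g$ with weights proportional to $\alpha_h^{(n)}$:

$$
\Delta\le\Big\langle\sum_h\alpha_h\,g(m(a_h))\Big\rangle\le(H-d)\,g\Big(\frac H{H-d}\Big)=H\,\Psi(d/H).
$$

Lemma 3 gives $\Delta\ge c_0H-(\frac2\pi+\frac13)d\ge c_0H-d$. The last two statements follow from the bounds on $\Psi$ and $\kappa-c_0<0.09$. $\square$

The theorem includes saddle points and requires no stationarity in $W$. Since $\Delta$ is the average KL divergence to the true posteriors, (9) also quantifies the accuracy of the learned encoding.

## 3 ENTROPY-BASED OBJECTIVES AND MAXIMUM LIKELIHOOD

Theorem 1 evaluates the likelihood at the learned parameters. It does not exclude that other parameters have a much higher likelihood. We now address this. All suprema below may equal $+\infty$.

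### 3.1 Guarantee for the Gaussian Objective

**Theorem 2 (Global upper bound).** Let $c_1=-\log(1-c_*)<0.084$. For all data and all $\Theta=(\lambda,W,\sigma^2)$,

$$
\mathcal L^{\rm LL}(\Theta)\le\sup_\Phi\mathcal L^{\mathcal H}(\Phi,W)+\min\{c_1H,\;c_0H+0.16D\}.
$$

*Proof sketch.* The bound of Lemma 2 is large only if the scales are too small for the data. In that case, adjusting the scales increases the ELBO enough to compensate. Appendix A gives the full proof.

**Corollary 1 (Approximate maximum likelihood).** Suppose that $\mathcal L^{\mathcal H}(\Phi,W)\ge\sup\mathcal L^{\mathcal H}-\varepsilon$, and let $\hat\Theta=(\lambda^{\rm opt},W,\sigma^2_{\rm opt})$. Then

$$
\mathcal L^{\rm LL}(\hat\Theta)\ge\sup_\Theta\mathcal L^{\rm LL}(\Theta)-\varepsilon-0.084H .
$$

If the ELBO at $(\Phi,\hat\Theta)$ is also stationary in $\Phi$, then $0.084H$ can be replaced by $\min\{0.084H,\,1.16D\}$.

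*Proof.* For the first claim, combine $\mathcal L^{\rm LL}(\hat\Theta)\ge\mathcal L^{\mathcal H}(\Phi,W)$ with the first bound of Theorem 2. In the stationary case, Theorem 1 gives $\mathcal L^{\rm LL}(\hat\Theta)\ge\mathcal L^{\mathcal H}(\Phi,W)+c_0H-D$. The term $c_0H$ then cancels against the second bound of Theorem 2. $\square$

### 3.2 An Objective for Highly Overcomplete Models

For $H\gg D$, the Gaussian objective underestimates the log-likelihood by about $c_0H$. Lemma 3 suggests an objective without this offset. Let $\Gamma$ collect a vector $\mu^{(n)}$ and an invertible matrix $R^{(n)}$ for each data point, and define

$$
\mathcal L^{\rm Lap}(\Gamma,W)=\big\langle\log|\det(2eR)|\big\rangle-\sum_h\log(2e\tilde\lambda_h)-\frac D2\log(2\pi e\tilde\sigma^2),
$$

$$
\tilde\lambda_h=\langle r_h(\mu,R)\rangle,\qquad\tilde\sigma^2=\tfrac1D\big\langle\|x-W\mu\|^2+2\|WR\|_F^2\big\rangle .
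$$

This is again a sum of three entropies. Unlike (2), it does not involve the error function.

**Theorem 3 (An error independent of $H$).** For all $\Gamma$ and $W$, we have $\mathcal L^{\rm Lap}(\Gamma,W)\le\mathcal L^{\rm LL}(\tilde\lambda,W,\tilde\sigma^2)$. If some data point is non-zero, then for every $W$,

$$
\sup_\Gamma\mathcal L^{\rm Lap}(\Gamma,W)\ \ge\ \sup_\Phi\mathcal L^{\mathcal H}(\Phi,W)+c_0H-D\ \ge\ \sup_{\lambda,\sigma^2}\mathcal L^{\rm LL}(\lambda,W,\sigma^2)-1.16D .
$$

*Proof sketch.* We optimize one common factor of $\lambda$ and $\sigma$, which ensures $\langle\beta^{\mathsf T}\nu\rangle\le D$, and apply Lemma 3. Appendix A gives the full proof.

Whenever $H\ge21D$ and the suprema are finite, the new objective is thus a strictly tighter bound than (2).

## 4 EXTREMAL EXAMPLES

To test the sharpness of Theorem 1, we also admit data with missing entries, as in inpainting. Each data point then reveals a subset of its coordinates, and its likelihood uses only the corresponding rows of $W$. The symbol $D$ becomes the average number of observed coordinates, and $d=\langle\operatorname{tr}(AT)\rangle$ as before. Lemmas 2 and 3 hold for any matrix $B$, so Theorem 1 and its proof remain valid.

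**Theorem 4 (Sharpness).** In both statements, stationarity refers to all parameters, including $W$.

(A) For $D=2$ and every $H\ge2$, there are fully observed data and a stationary point with $\Delta\ge c_0H-1$.

(B) For every $H\ge1$ and $\delta\in[0,1]$, there is a sequence of data sets with missing entries, and of stationary points, such that $d/H\to\delta$ and $\Delta/H\to\Psi(\delta)$.

*Proof sketch.* For (A), all generative fields are equal. For (B), we mix data points that pin a latent to zero with data points that only tilt its prior. Appendix B gives both constructions.

With missing entries, neither the function $\Psi$ nor the constant $c_*$ can therefore be lowered.

The construction for (B) also shows that stationarity in $\lambda$ is needed. For $H=D=1$ and any fixed $a$, it gives data points whose optimal Gaussian has a gap tending to $G(a)$ as $\lambda/\sigma\to0$. The function $G$ is unbounded.

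## 5 DISCUSSION

Theorems 1 and 2 carry the results of Velychko et al. (2024) from the ELBO to the likelihood. The entropy sum gives the log-likelihood at stationary points to within $0.08$ nats per latent, and its maximizers are approximate maximum likelihood solutions. For $16\times16$ image patches and $H=100$, the error is below $8$ nats per patch, or $0.032$ nats per pixel. No assumption is made on coherence, noise level, sample size or correctness of the model.

Theorem 1 requires stationarity over full covariance matrices, whereas the ELBO identity holds for any variational family. For diagonal or amortized encoders, the first part of Corollary 1 still applies, with the loss due to the restricted encoder included in $\varepsilon$. For fully observed data, the best constant $c$ in $\Delta\le cH$ lies in $[c_0,c_*]$, and we have not determined it. The constants in front of $D$ are not claimed to be optimal. The practical behavior of $\mathcal L^{\rm Lap}$ remains to be tested.

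## A PROOFS OF THEOREMS 2 AND 3

### A.1 Existence of Maximizers and Joint Scaling

Since $M(a)\ge\max\{|a|,k\}$, we have

$$
F(\nu,T)\le-\tfrac12\|y-B\nu\|^2-\tfrac12\|\nu\|_1-\tfrac k2\sum_h\tau_h+\tfrac12\log\det(2\pi eT). \tag{10}
$$

Hadamard's inequality gives $\det T\le\prod_h\tau_h^2$. On each superlevel set of $F$, therefore, $\nu$ and $T$ are bounded and $\det T$ is bounded away from zero. So $F$ has a maximizer, and this maximizer satisfies (4).

For $t>0$, let $\Theta_t=(t\lambda,W,t^2\sigma^2)$. Passing from $\Theta$ to $\Theta_t$ leaves $B$ unchanged, replaces $y$ by $y/t$, and adds $-D\log t$ to the common summand omitted in (3).

### A.2 Proof of Theorem 2

Let $\Phi$ maximize $\mathcal L^{\rm EL}(\cdot,\Theta)$, and put $\rho_h=\langle\tau_hM(a_h)\rangle=\lambda_h^{\rm opt}/\lambda_h$.

*First bound.* Lemma 2, the inequality $G\le c_*m$, and (6) give

$$
\mathcal L^{\rm LL}(\Theta)\le\mathcal L^{\rm EL}(\Phi,\Theta)+c_*\sum_h\rho_h .
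$$

For fixed $\Phi$, the ELBO depends on $\lambda_h$ through $-\log(2\lambda_h)-\lambda_h^{\rm opt}/\lambda_h$. Replacing $\lambda_h$ by $\lambda_h^{\rm opt}$ thus increases it by $\rho_h-1-\log\rho_h$. Consequently,

$$
\mathcal L^{\rm LL}(\Theta)-\mathcal L^{\mathcal H}(\Phi,W)\le\sum_h\big(1+\log\rho_h-(1-c_*)\rho_h\big)\le-H\log(1-c_*).
$$

*Second bound.* Lemma 2, Lemma 1(1) and (6) give

$$
\mathcal L^{\rm LL}(\Theta)\le\mathcal L^{\rm EL}(\Phi,\Theta)+c_0H+\kappa\langle\beta^{\mathsf T}\nu\rangle . \tag{11}
$$

For $t\ge1$, let $\Phi_t$ have means $\mu$ and covariances $t^2\Sigma$. Its rescaled parameters under $\Theta_t$ are $(\nu/t,T)$. By (3), (4) and Lemma 1(4),

$$
\begin{aligned}
\mathcal L^{\rm EL}(\Phi_t,\Theta_t)-\mathcal L^{\rm EL}(\Phi,\Theta)&=-D\log t+\Big\langle\tfrac{1-t^{-2}}2\|y-B\nu\|^2+\sum_h\tau_h\big(M(a_h)-M(a_h/t)\big)\Big\rangle\\
&\ge-D\log t+\tfrac{1-t^{-2}}2\langle\beta^{\mathsf T}\nu\rangle .
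\end{aligned}
$$

Choose $t^{-2}=1-2\kappa$, so that $\log t=0.1595\ldots$ Together with (11), this gives

$$
\mathcal L^{\rm LL}(\Theta)\le\mathcal L^{\rm EL}(\Phi_t,\Theta_t)+c_0H+0.16D\le\mathcal L^{\mathcal H}(\Phi_t,W)+c_0H+0.16D.\qquad\square
$$

### A.3 Proof of Theorem 3

Put $\mu=\Lambda\nu$ and $R=\Lambda L$. Adding the common summand to $\langle\tilde F\rangle$ gives

$$
\tilde{\mathcal L}(\Gamma,\Theta)=\langle\log|\det(2eR)|\rangle-\sum_h\Big(\log(2\lambda_h)+\frac{\tilde\lambda_h}{\lambda_h}\Big)-\frac D2\Big(\log(2\pi\sigma^2)+\frac{\tilde\sigma^2}{\sigma^2}\Big).
$$

By Lemma 3, $\tilde{\mathcal L}(\Gamma,\Theta)\le\mathcal L^{\rm LL}(\Theta)$. The maximum of $\tilde{\mathcal L}$ over $(\lambda,\sigma^2)$ is attained at $(\tilde\lambda,\tilde\sigma^2)$ and equals $\mathcal L^{\rm Lap}(\Gamma,W)$. This proves the first claim.

Now fix $\Theta$, and maximize $\mathcal L^{\rm EL}(\Phi,\Theta_t)$ jointly over $\Phi$ and $t$. By (10), this function tends to $-\infty$ uniformly in $\Phi$ as $t\to\infty$. The same holds as $t\to0$: for a data point with $y\ne0$, the quantity $\min_\nu(\|y/t-B\nu\|^2+\|\nu\|_1)$ grows at least linearly in $1/t$. The compactness argument of A.1 then gives a joint maximizer $(\Phi',\Theta')$.

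Use the rescaled quantities of this maximizer. They satisfy (4). Differentiating in the common scale factor at fixed $(\nu,T)$ gives

$$
D=\langle y^{\mathsf T}(y-B\nu)\rangle=\big\langle\|y-B\nu\|^2+\beta^{\mathsf T}\nu\big\rangle\ge\langle\beta^{\mathsf T}\nu\rangle .
$$

Also $\operatorname{tr}(AT)\le D$ by (5). Lemma 3 therefore provides a $\Gamma$ such that, for every $\Phi$,

$$
\mathcal L^{\rm Lap}(\Gamma,W)\ge\tilde{\mathcal L}(\Gamma,\Theta')\ge\mathcal L^{\rm EL}(\Phi',\Theta')+c_0H-D\ge\mathcal L^{\rm EL}(\Phi,\Theta)+c_0H-D .
$$

Taking suprema over $\Gamma$, and then over $\Phi$, $\lambda$ and $\sigma^2$, proves the first inequality of the theorem's display. The second follows from Theorem 2. $\square$

## B PROOF OF THEOREM 4

Stationarity in all parameters amounts to (4) and three further conditions:

- *Scales:* $\langle\tau_hM(a_h)\rangle=1$ for all $h$.
- *Noise:* $\langle\|y-B\nu\|^2+\operatorname{tr}(AT)\rangle=D$.
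- *Dictionary:* each column of $\langle(x-W\mu)\mu^{\mathsf T}-W\Sigma\rangle$ is parallel to the corresponding column of $W$. Rows of unobserved coordinates are set to zero before averaging.

### B.1 Fully Observed Data

Let $\lambda_h=\sigma=1$, and let all columns of $W$ equal $e_1\in\mathbb R^2$. Then $A=\mathbf 1\mathbf 1^{\mathsf T}$. Choose $a>0$ with

$$
\frac1{m(a)}=1-\frac1{s+H},\qquad s:=2\varphi(a)M(a).
$$

A solution exists, because the left side is the larger one at $a=0$, while the two sides tend to $0$ and $1-1/H$ as $a\to\infty$.

Let $T=(s\mathbb I+A)^{-1}$. Its diagonal entries are

$$
\tau^2=\frac1s\Big(1-\frac1{s+H}\Big)=\frac1{s\,m(a)}=\frac1{M(a)^2}.
$$

Thus $2\varphi(a)/\tau=s$ and $\tau M(a)=1$. Moreover, $d=H/(s+H)<1$.

Take the four data points $(\pm x_1,\pm x_2)$, where $x_1=Ha\tau+b(a)$ and $x_2^2=2-b(a)^2-d>0$. Give each the covariance $T$ and the mean $\pm a\tau\mathbf 1$, with the sign of its first coordinate. Then (4) and the scale and noise conditions hold. The second row of the dictionary gradient vanishes by sign symmetry, so the dictionary condition holds too. Theorem 1 gives $\Delta\ge c_0H-d\ge c_0H-1$. $\square$

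### B.2 Data with Missing Entries

First let $H=1$, and fix a rational $p\in(0,1)$. Use $K\ge2$ coordinates, $W=K^{-1/2}\mathbf 1$, $\sigma=1$ and $\lambda=K^{1/4}$. The data consist of two types.

*Type I* makes up a fraction $1-p$. These points are fully observed and equal $\pm rv$, with both signs equally frequent. Here $v$ is a unit vector orthogonal to $W$, and $r$ is chosen below. We have $A=\sqrt K$. Condition (4) holds with $\nu=0$ and with $\tau_{\rm I}$ the positive root of $\sqrt K\tau^2+k\tau=1$. As $K\to\infty$, we get $\tau_{\rm I}\to0$ and $\operatorname{tr}(AT)\to1$.

*Type II* makes up a fraction $p$. These points reveal a single coordinate, with all coordinates and both signs equally frequent. We have $B=K^{-1/4}$. For $a\ge0$, let $\tau_K(a)$ be the positive root of

$$
K^{-1/2}\tau^2+2\varphi(a)\tau=1 .
$$

Condition (4) holds for $\nu=\pm a\tau_K(a)$ and the observed value $y=B\nu\pm b(a)/B$. Since $F$ is concave in $(\nu,\tau)$, this is the optimal Gaussian.

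*Stationarity.* The scale condition is

$$
p\,\tau_K(a)M(a)+(1-p)\,k\tau_{\rm I}=1 .
$$

The left side is continuous and increasing in $a$, is below $1$ at $a=0$, and is unbounded. So there is a solution $a_K$. Since $\tau_KM\to m$ pointwise and $m$ is strictly increasing, $a_K$ converges to the solution $a_\infty$ of $m(a_\infty)=1/p$.

In the noise condition, $D=p+(1-p)K$. The left side equals $(1-p)r^2$ plus a term that is independent of $r$ and at most $\sqrt K+1$. For large $K$, a suitable $r$ therefore exists.

The dictionary gradient is a multiple of $\mathbf 1$. For type I this holds because $\nu=0$, and for type II by symmetry between the coordinates. All conditions are thus met.

*The gap.* For type II, as $K\to\infty$,

$$
A\to0,\quad\operatorname{tr}(AT)\to0,\quad\alpha\to1,\quad\tau\to\frac1{2\varphi(a_\infty)},\quad|\beta|\to b(a_\infty)<1,
$$

and $\nu$ stays bounded. By dominated convergence, $J\to2/(1-b(a_\infty)^2)$. Equation (8) then gives $\log Z-F\to G(a_\infty)$. The gap of type I is non-negative. Hence

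$$
d\to1-p,\qquad\liminf_{K\to\infty}\Delta\ge p\,G(a_\infty)=\Psi(1-p).
$$

Theorem 1 gives the matching upper limit. Continuity of $\Psi$ and a diagonal argument extend the result to all $\delta\in[0,1]$.

For general $H$, take $H$ copies of this model on disjoint blocks of coordinates, and use all $H$-tuples of the above data points. The posteriors factorize, and we take the product variational distributions. Each off-block entry of the dictionary gradient is proportional to the average of a latent mean, which is zero by sign symmetry. All other conditions are inherited from the blocks, and both $d$ and $\Delta$ are multiplied by $H$. $\square$

## C PROPERTIES OF THE SCALAR FUNCTIONS

We prove Lemma 1. All expressions in it are even in $a$, so let $a\ge0$ and $u=a^2$.

**Part 1.** The number $1-b(a)^2$ is the standard Gaussian measure of the complement of the square $[-a,a]^2$. In polar coordinates (cf. Craig, 1991), it equals $\frac4\pi\int_0^{\pi/4}e^{-u/(2\cos^2\theta)}d\theta$. Therefore

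$$
G(a)=c_0-\log\Big(\frac4\pi\int_0^{\pi/4}e^{-\frac u2\tan^2\theta}\,d\theta\Big).
$$

Laplace transforms of positive measures are log-convex, so $G$ is concave in $u$. It is also increasing and unbounded. Its slope at $u=0$ is $\frac2\pi\int_0^{\pi/4}\tan^2\theta\,d\theta=\kappa$. Hence $G\le c_0+\kappa u$, which is equivalent to the error function inequality of Pólya (1949).

Next,

$$
m(a)=1+a\,e^{a^2/2}\int_0^ae^{-s^2/2}ds=1+\sum_{j\ge1}\frac{u^j}{(2j-1)!!}
$$

is strictly increasing, convex and unbounded in $u$. So $u$ is an increasing concave function of $m$, with $u\le m-1$. Composition gives the claims about $g$.

**Part 2.** By Part 1,

$$
0<\frac Gm\le\frac{0.0485+0.1367u}{1+u+u^2/3}.
$$

The ratio tends to zero, so its maximum is attained. The right side is below $0.08$, because $\frac{0.08}3u^2-0.0567u+0.0315$ has the negative discriminant $0.0567^2-0.00336$.

**Part 3.** We first show

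$$
Mb\ge k^2a,\qquad M^2-k^2\ge k^2a^2,\qquad ab\le2(M-k). \tag{12}
$$

We have $(Mb)'=b^2+2\varphi M$ and $(Mb)''=2\varphi(3b-aM)$. Since $b$ is concave on $[0,\infty)$, the ratio $aM/b$ increases from $1$ to $\infty$. So $(Mb)'$ first increases from $k^2$ and then decreases to its limit $1>k^2$. This gives the first inequality. The second follows by integrating $(M^2)'=2Mb$. For the third, $(M+2\varphi)'=b-2a\varphi\ge0$ gives $M+2\varphi\ge2k$, and $ab=M-2\varphi$.

After squaring the claim and dropping non-negative terms, it suffices to show

$$
a^2+k^2(1+\delta)\le M^2+2\delta\varphi M+\tfrac23Mab .
$$

Both sides are affine in $\delta$, so we check the endpoints.

For $\delta=0$, (12) bounds the right side below by $k^2+\frac53k^2a^2$, and $\frac53k^2>1$.

For $\delta=1$, the right side equals $2M^2-\frac13Mab$. If $M^2\ge3k^2$, then $ab\le a\le M$ shows that it is at least $\frac53M^2\ge a^2+2k^2$. If $M^2<3k^2$, then (12) gives

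$$
2M^2-\tfrac13Mab-2k^2\ge(M^2-k^2)\Big(2-\frac{2M}{3(M+k)}\Big)\ge\Big(1+\frac1{\sqrt3}\Big)k^2a^2\ge a^2,
$$

because $1+1/\sqrt3>\pi/2$.

**Part 4.** For $a>0$, concavity gives $b(s)\ge s\,b(a)/a$ on $[0,a]$. Hence

$$
M(a)-M(a/t)=\int_{a/t}^ab(s)\,ds\ge\tfrac12(1-t^{-2})\,a\,b(a).\qquad\square
$$
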